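# MINIMAX RATES OF RIDGE FUNCTION FIELDS FOR INVERSE PROBLEMS WITH VARYING GEOMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ridge function fields were introduced to learn, from simulations, the solution of a noisy inverse problem whose forward operator depends on $p$ observed angles. We determine the minimax risk of this problem up to a logarithmic factor, jointly in the sample size $n$ and the noise level $\tau$. The prior is arbitrary, and the operator is assumed smooth in the angles only. A penalized least-squares ridge function field, followed by one division, attains this risk. It adapts to the noise level, to the intrinsic dimension $k$ of the signal, and to anisotropic smoothness. For isotropic smoothness $s>1$, learning starts at $n\approx\tau^{-k-p/s}$, whereas every linear estimate needs $n\gtrsim\tau^{-k-p}$. We also determine the minimax risk when the simulations may be chosen freely.

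*Index Terms* — Ridge function fields, inverse problems, minimax rates, anisotropic adaptation, simulation design.

*AMS Classification*: 62G08, 62C20, 65C05.

## 1 Introduction

In ocean color remote sensing, a property $Y$ of the sea water is to be recovered from a vector $X$ of radiances. The radiances depend on the state $\xi$ of the ocean and the atmosphere, and on a vector $T$ of solar and viewing angles. We take the angles to be observed and independent of the state, and the noise to be Gaussian:

$$X=F(\xi,T)+\tau Z,\qquad Y=y(\xi). \tag{1.1}$$

The best reconstruction in mean square is $m(x,t)=\mathbb E[Y\mid X=x,T=t]$. Since $F$ is available only through a costly code, $m$ is learned from $n$ simulated triples $(X_i,T_i,Y_i)$. This scheme is now common in inverse problems under the name of amortized estimation (Bach, Baptista, Sanz-Alonso, and Stuart, 2024).

For this task, Pelletier and Frouin (2006) used *ridge function fields*. These are neural networks in $x$ whose weights are functions of $t$, in the spirit of the varying-coefficient models of Hastie and Tibshirani (1993). Frouin and Pelletier (2009) proved that least-squares fields are strongly consistent. They left rates of convergence open, and suggested that fields might adapt to anisotropy. Behind this lie two practical questions: how many simulations does the inversion need, and does letting the weights move with $t$ save any?

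Rates over smoothness classes (Stone, 1982; Hoffmann and Lepski, 2002; Suzuki and Nitanda, 2021) do not settle these questions. For an accurate instrument $\tau$ is small, and $m$ may vary on the scale $\tau$ in both $x$ and $t$, even when $F$ is affine in $t$. The smooth objects are the curves $t\mapsto F(\xi,t)$. Each is observed at a single point, and they may cross arbitrarily.

This paper gives the minimax risk in (1.1) for all $n$ and $\tau$, up to a power of $\log n$, and shows that fields attain it adaptively. They improve on all linear estimates by a power of $1/\tau$ in sample size. The classical nonparametric exponent appears only after as many as two other regimes.

The closest results known to us concern distributions indexed by a covariate. Tang and Yang (2025) obtain minimax rates for smooth densities on a smooth moving manifold. Yao, Nitanda, Chen, and Yang (2025) estimate the noisy marginals of a diffusive process at a fixed noise level. Neither covers (1.1).

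Our proofs use several known ideas:

- complexity regularization (Barron, 1991);
- Maurey's sampling argument (Pisier, 1981), applied level by level as in the entropy theory of convex hulls (Carl, Kyrezi, and Pajor, 1999) and in multilevel Monte Carlo (Heinrich and Sindambiwe, 1999; Giles, 2008);
- the $\chi^2$ error of smoothed empirical measures (Goldfeld et al., 2020);
- moment matching for Gaussian mixtures (Ghosal and van der Vaart, 2001).

The lower bounds superpose populations that travel at different speeds, each carrying its own wave packets.

Section 2 defines the estimate and states the results, of which Theorem 2.1 is the main one. Section 3 contains the proofs.

## 2 Ridge function fields

In (1.1), let $\xi$ take values in an arbitrary measurable space $\Xi$, let $T$ take values in $[0,1]^p$, and let $Z$ be standard Gaussian in $\mathbb R^d$. These three variables are independent. The maps $F$ and $y$ are measurable, $|y|\le1$, and $0<\tau\le1$.

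Fix $s_1,\dots,s_p>0$, an integer $1\le k\le d$, and $B\ge1$. We make two assumptions.

**(A1)** For each $q\le p$, with $\xi$ and the other coordinates of $t$ fixed, the map $t_q\mapsto F(\xi,t)$ has $r_q=\lceil s_q\rceil-1$ derivatives. Those of order $0,\dots,r_q$ are bounded by $B$, and the last is Hölder with exponent $s_q-r_q$ and constant $B$.

**(A2)** For every $t$ and every $0<\delta\le1$, the set $F(\Xi,t)$ is covered by $(3B/\delta)^k$ balls of radius $\delta$.

For $k=d$, (A2) follows from (A1). Let $\mathcal P_\tau$ be the set of all such models. The laws of $\xi$ and $T$ are arbitrary, and no regularity in $\xi$ is required.

We write $\mu$ for the law of $(X,T)$ and $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. The data are $n\ge2$ independent copies of $(X,T,Y)$. The letters $c$ and $C$ denote positive constants that depend only on $d$, $p$, $B$ and $s_1,\dots,s_p$.

We now define the estimate. A vector $L$ of $p$ positive integers determines the regular partition of $[0,1]^p$ into $|L|=L_1\cdots L_p$ boxes. For an integer $r\ge1$, let $\mathcal T_r(L)$ be the set of functions which, on each box rescaled to $[0,1]^p$, are polynomials of degree at most $r$ in each variable with coefficients in $n^{-r}\mathbb Z\cap[-n^r,n^r]$.

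Let $\sigma(u)=1/(1+e^{-u})$. For $S=(S_1,S_2)\in\mathbb R^2$, let $[S]$ be $S_1/S_2$ truncated to $[-1,1]$, with $[S]=0$ if $S_2=0$. A *quotient field* is a ridge function field with two outputs, followed by this division:

$$g(x,t)=\Big[\sum_{j=1}^K c_j(t)\,\sigma\big(\langle a_j(t),x\rangle+b_j(t)\big)\Big].$$

Here $a_j(t)\in\mathbb R^d$, $b_j(t)\in\mathbb R$, $c_j(t)\in\mathbb R^2$, and these $d+3$ coordinate functions belong to $\mathcal T_r(L^{j})$. The integers $r,K\ge1$ and the partitions $L^1,\dots,L^K$ are free. The size of $g$ is

$$|g|=(d+3)\,r(r+1)^p\sum_{j=1}^K|L^j|.$$

The estimate $m_n$ minimizes, over all quotient fields,

$$\frac1n\sum_{i=1}^n\big(g(X_i,T_i)-Y_i\big)^2+160\,\frac{|g|\log n}{n}. \tag{2.1}$$

The minimum exists because there are finitely many fields of each size. Ties are broken by a fixed enumeration. The definition involves none of $\tau$, $k$, $B$ and $s_1,\dots,s_p$.

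To state the rate, put

$$\gamma=\sum_{q=1}^p\frac1{s_q},\qquad M=n\tau^{k+\gamma}.$$

For $0<\eta\le1$, put $h_q=h_q(\eta)=(\eta\tau)^{1/s_q}$ and

$$N(\eta)=n\tau^k\prod_q h_q=M\eta^\gamma,\qquad N'(\eta)=n\tau^k\prod_q\min(h_q,\tau).$$

Finally, let

$$R=\sup_{0<\eta\le1}\ \min\Big\{\eta^2,\ \frac{\eta}{\sqrt{N(\eta)}},\ \frac1{N'(\eta)}\Big\}. \tag{2.2}$$

**Theorem 2.1** *Let $n\ge2$ and $0<\tau\le1$.*

*(i) The estimate defined by (2.1) satisfies*

$$\sup_{\mathcal P_\tau}\mathbb E\|m_n-m\|_\mu^2\le C(\log n)^{d+p+1}R.$$

*(ii) Every estimate $\hat m$ satisfies*

$$\sup_{\mathcal P_\tau}\mathbb E\|\hat m-m\|_\mu^2\ge cR.$$

*The lower bound holds even if $T$ is uniform, only $F$ is unknown, and the states $\xi_i$ and noiseless values $F(\xi_i,T_i)$ are disclosed.*

The three terms in (2.2) are the costs of three ways to treat details of size $\eta\tau$ in the curves. One may ignore them, follow them with moving neurons, or fit them on boxes so small that no curve moves by more than order $\tau$. The competition between the last two resembles that between the two rates of convex aggregation (Tsybakov, 2003).

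We have $R=1$ when $M\le1$. Suppose that $M\ge1$ and $s_1=\dots=s_p=s$, and put $\Theta=\tau^{-p(1-1/s)}$. The three terms are then $\eta^2$, $\eta^{1-\gamma/2}M^{-1/2}$ and $\max(\eta^{-\gamma},\Theta)/M$. Treating the two entries of the maximum separately gives

$$R=\max\Big\{M^{-2s/(2s+p)},\ \min\big(M^{-1/2},\,\Theta/M\big)\Big\}.$$

For $s>\max(1,p/2)$ this reads as follows.

| Range of $M=n\tau^{k+p/s}$ | Rate $R$ |
|---|---|
| $M\le1$ | $1$ |
| $1\le M\le\Theta^2$ | $(n\tau^{k+p/s})^{-1/2}$ |
| $\Theta^2\le M\le\Theta^{1+2s/p}$ | $(n\tau^{k+p})^{-1}$ |
| $M\ge\Theta^{1+2s/p}$ | $(n\tau^{k+p/s})^{-2s/(2s+p)}$ |

An analysis at fixed $\tau$ sees only the last line.

Call an estimate *linear* if it has the form $\sum_iW_i(x,t)Y_i$, where the $W_i$ may depend on all the $(X_j,T_j)$ but not on the responses. Kernel, nearest neighbor, local polynomial and kernel ridge estimates are linear when their tuning ignores the responses. So is the unconstrained least-squares fit of the outer coefficients of a field whose neurons are fixed in advance. For such estimates the middle term of (2.2) is unavailable.

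**Theorem 2.2** *Every linear estimate $\hat m$ satisfies*

$$\sup_{\mathcal P_\tau}\mathbb E\|\hat m-m\|_\mu^2\ge c\sup_{0<\eta\le1}\min\Big\{\eta^2,\frac1{N'(\eta)}\Big\}.$$

*In particular, if all $s_q\ge1$, its maximal risk is at least $c$ whenever $n\le\tau^{-k-p}$.*

With three angles and $s=3$, for example, fields reach a fixed small risk with about $\tau^{-k-1}$ simulations, up to logarithms. Linear estimates need order $\tau^{-k-3}$.

The user of a simulator need not draw independent triples. A *designed procedure* knows everything except $F$. It evaluates $F$ at no more than $n$ points $(\xi,t)$, chosen sequentially and possibly at random, and returns an estimate $\hat m$.

**Theorem 2.3** *Let $R_0=\min\{1,M^{-\min(1,2/\gamma)}\}$. If $\gamma\ne2$, then*

$$cR_0\le\inf_{\text{designed}}\ \sup_{\mathcal P_\tau}\mathbb E\|\hat m-m\|_\mu^2\le CR_0 .$$

*If $\gamma=2$, the same holds with the upper bound multiplied by $(\log n)^2$.*

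Thus no design lowers the threshold $n\approx\tau^{-k-\gamma}$. Above it, reusing each state at several geometries helps: in the second line of the table it improves $M^{-1/2}$ to $M^{-1}$. The exponent of $n$ in Theorem 2.3 is the one familiar from parametric integration (Heinrich and Sindambiwe, 1999). The theorem adds the sharp dependence on $\tau$ for the posterior mean, with no lower bound on the density of $X$.

Three questions remain open. We do not claim that the logarithmic factor in Theorem 2.1 is sharp. We do not know whether the final division can be omitted. Lastly, (2.1) is a nonconvex problem, as is the original least-squares fit, and we do not study its computational cost.

## 3 Proofs

### 3.1 Technical Lemmas

The first lemma reduces the upper bound to approximation.

**Lemma 3.1** *For every quotient field $g$,*

$$\mathbb E\|m_n-m\|_\mu^2\le2\|g-m\|_\mu^2+320\,|g|\,\frac{\log n}n.$$

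**Proof.** Put $w_r=(d+3)r(r+1)^p\ge8pr$. A coefficient takes at most $2n^{2r}+1\le n^{4r}$ values. For given $r$, there are therefore at most $n^{4w_r|L|}$ neurons $(a,b,c)$ on the partition $L$. Since $|L|\ge(L_1+\dots+L_p)/p$, the sum of $n^{-5w_r|L|}$ over all these neurons and all $L$ is at most

$$\sum_L2^{-8r(L_1+\dots+L_p)}\le2^{-7r}.$$

Hence $\sum_gn^{-5|g|}\le\sum_{r,K\ge1}2^{-7rK}\le1$.

Let $\zeta_g=(g(X,T)-Y)^2-(m(X,T)-Y)^2$, and let $\bar\zeta_g$ be its sample mean. We have $|\zeta_g|\le4$, $\mathbb E\zeta_g=\|g-m\|_\mu^2$ and $\mathbb E\zeta_g^2\le16\|g-m\|_\mu^2$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{-\zeta_g/32}\le e^{-\|g-m\|_\mu^2/64}$. Therefore

$$\mathbb E\sum_g\exp\Big(\frac n{64}\|g-m\|_\mu^2-\frac n{32}\bar\zeta_g-5|g|\log n\Big)\le1.$$

Keeping only the term $g=m_n$ and applying Jensen's inequality, we get

$$\mathbb E\|m_n-m\|_\mu^2\le2\,\mathbb E\Big(\bar\zeta_{m_n}+160|m_n|\frac{\log n}n\Big).$$

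The estimate $m_n$ minimizes the expression in parentheses, and the lemma follows. □

Let $\phi_\tau$ be the density of $\tau Z$, let $\nu$ be the law of $T$, and write $F_\xi=F(\xi,\cdot)$. Define

$$Q(x,t)=\mathbb E\big[(y(\xi),1)\,\phi_\tau(x-F_\xi(t))\big]\in\mathbb R^2.$$

By independence, $Q=(mD,D)$ with $D>0$, and $\mu(dx,dt)=D(x,t)\,dx\,\nu(dt)$. For functions $E$ with values in $\mathbb R^2$, put

$$\|E\|_*^2=\iint\frac{|E|^2}{D}\,dx\,d\nu,\qquad\|E\|_1=\iint|E|\,dx\,d\nu.$$

**Lemma 3.2** *For any function $S$ with values in $\mathbb R^2$, we have $|[S]-m|\le3\min(1,|S-Q|/D)$. If $S=Q+E_1+E_2$, then*

$$\|[S]-m\|_\mu^2\le18\|E_1\|_*^2+18\|E_2\|_1.$$

**Proof.** The first claim is trivial where $|S-Q|\ge D$. Elsewhere $S_2>0$, and $[S]S_2$ is $S_1$ truncated to $[-S_2,S_2]$. This truncation is 1-Lipschitz in each of $S_1$ and $S_2$, and it equals $mD$ when $S=Q$. Hence

$$|[S]-m|\,D\le|D-S_2|+|[S]S_2-mD|\le3|S-Q|.$$

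For the second claim, integrate the inequality

$$([S]-m)^2D\le18\,\frac{|E_1|^2}D+18\min\Big(D,\frac{|E_2|^2}D\Big),$$

in which the minimum is at most $|E_2|$. □

Let $r_*=\lceil\max_qs_q\rceil$. A *Gaussian sum* is a function

$$S(x,t)=\sum_{j=1}^Kc_j(t)\,\phi_\tau(x-u_j(t))$$

with the following property. On each box of a regular partition $L^j$, the map $c_j$ is a constant in $[-1,1]^2$, and $u_j$ is a polynomial of degree at most $r_*$ in each variable with $|u_j|\le C$. The *length* of $S$ is $\sum_j|L^j|$.

Let $\eta_\ell=2^{-\ell}$ for $\ell\ge0$. The partition of level $\ell$ has $\lceil1/h_q(\eta_\ell)\rceil$ intervals in direction $q$. Let $\Pi_\ell$ be tensor Lagrange interpolation at $(r_*+1)^p$ equispaced nodes in each of its boxes.

By Taylor's formula and (A1), interpolation in direction $q$ alone has error at most $Ch_q^{s_q}$. The one-dimensional interpolation operators are uniformly bounded, so telescoping over the directions gives

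$$\sup_t|\Pi_\ell F_\xi(t)-F_\xi(t)|\le C\eta_\ell\tau. \tag{3.1}$$

Define $Q_\ell$ like $Q$, with $\Pi_\ell F_\xi$ in place of $F_\xi$, and put $Q_{-1}=0$. The next lemma provides the three terms of (2.2).

**Lemma 3.3** *Let $\ell\ge0$.*

*(a) We have $\|Q_\ell-Q\|_*^2\le C\eta_\ell^2$.*

*(b) For $0<\varepsilon\le\eta_\ell$, there is a random Gaussian sum $S_\ell$ with*

$$\mathbb ES_\ell=Q_\ell-Q_{\ell-1},\qquad\mathbb E\|S_\ell-\mathbb ES_\ell\|_*^2\le C\varepsilon^2.$$

*Its length, and the number of evaluations of $F$ needed to form it, are at most $Cn\eta_\ell^2/(N(\eta_\ell)\varepsilon^2)$.*

*(c) There is a Gaussian sum $S'_\ell$ of length at most $C(\log n)^{d+p}n/N'(\eta_\ell)$ with $\|S'_\ell-Q_\ell\|_1\le C/n$.*

**Proof.** Put $z=(x-F_\xi(t))/\tau$ and $w=(\Pi_\ell F_\xi(t)-F_\xi(t))/\tau$. The ratio of $\phi_\tau(x-\Pi_\ell F_\xi(t))$ to $\phi_\tau(x-F_\xi(t))$ is $\exp(\langle z,w\rangle-|w|^2/2)$. By (3.1), it differs from 1 by at most $C\eta_\ell e^{C|z|}$. Omitting the argument $t$, we deduce

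$$|\phi_\tau(x-\Pi_\ell F_\xi)-\phi_\tau(x-F_\xi)|^2\le C\eta_\ell^2\,\phi_\tau(x-F_\xi)\,\phi_{2\tau}(x-F_\xi). \tag{3.2}$$

(a) By (3.2) and the Cauchy–Schwarz inequality,

$$|Q_\ell-Q|^2\le C\eta_\ell^2\,D\;\mathbb E\phi_{2\tau}(x-F_\xi).$$

Divide by $D$ and integrate.

(b) Let $\Delta_\xi=\phi_\tau(x-\Pi_\ell F_\xi)-\phi_\tau(x-\Pi_{\ell-1}F_\xi)$, the second term being absent when $\ell=0$. By (3.2), together with $\phi_\tau\le2^d\phi_{2\tau}$ when $\ell=0$,

$$\mathbb E\Delta_\xi^2\le C\eta_\ell^2\,D(x,t)\sup_{u\in F(\Xi,t)}\phi_{2\tau}(x-u).$$

The supremum of $\phi_{2\tau}(x-u)$ over $u$ in one ball of radius $\tau$ has integral at most $C$ in $x$. So (A2) gives $\int\mathbb E\Delta_\xi^2/D\,dx\le C\eta_\ell^2\tau^{-k}$ for every $t$.

Let $S_\ell$ be the average of $(y(\xi),1)\Delta_\xi$ over $\lceil\tau^{-k}\eta_\ell^2/\varepsilon^2\rceil\le2\tau^{-k}\eta_\ell^2/\varepsilon^2$ independent states. It has the stated mean and variance. Each state contributes at most $C/\prod_qh_q$ to the length and to the number of evaluations.

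(c) Divide each interval of level $\ell$ in direction $q$ into $\lceil h_q/\tau\rceil$ equal parts. This gives a regular partition into at most $4^p/\prod_q\min(h_q,\tau)$ boxes, with sides at most $\min(h_q,\tau)$. On each of them $F_\xi$ oscillates by at most $C\tau$. Indeed, direction $q$ contributes at most $B\tau$ if $s_q\ge1$, and at most $Bh_q^{s_q}\le B\tau$ otherwise.

Fix one box and a point $t_0$ in it. Cover $F(\Xi,t_0)$ by at most $C\tau^{-k}$ balls of radius $\tau$, and let $z_\xi$ be the center of the first ball containing $F_\xi(t_0)$. On the box, $w_\xi(t)=(\Pi_\ell F_\xi(t)-z_\xi)/\tau$ is a polynomial bounded by $C$.

Expand $\phi_\tau(x-z_\xi-\tau w)$ in powers of $w$ up to degree $\kappa-1$, substitute $w=w_\xi(t)$, and call the result $\Phi_\xi(x,t)$. By the Hermite formula, a directional derivative of order $\kappa$ of the standard Gaussian density has $L_1$ norm at most $\sqrt{\kappa!}$. Therefore

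$$\int|\phi_\tau(x-\Pi_\ell F_\xi(t))-\Phi_\xi(x,t)|\,dx\le\frac{C^\kappa}{\sqrt{\kappa!}}\le\frac1n \tag{3.3}$$

for a suitable integer $\kappa\le C\log n$.

The functions $(y(\xi),1)\Phi_\xi$ form a bounded subset of a linear space of dimension at most $C\tau^{-k}\kappa^d(r_*\kappa+1)^p$. Their mean lies in their convex hull. By Carathéodory's theorem, it is a convex combination of $K\le C\tau^{-k}(\log n)^{d+p}$ of them.

In this combination, replace each $\Phi_\xi$ by $\phi_\tau(x-\Pi_\ell F_\xi(t))$. By (3.3), the result is within $C/n$ of $Q_\ell$ in $L_1(dx)$ at every point of the box. Number the terms $1,\dots,K$ on each box, padding with zero weights, and glue together the terms with the same number. This gives $S'_\ell$. □

All three lower bounds use the following family of models. In it, $T$ is uniform.

**Lemma 3.4** *Let $0<\eta\le1$ and $H=\prod_qh_q(\eta)$. There are finite sets $V$ and $I$ with*

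$$|V|\ge N(\eta)/N'(\eta),\qquad c\le\tau^kH|I|\le1,$$

*a probability measure $\mu$, and functions $(f_\alpha)_{\alpha\in V\times I}$ with*

$$\Big\|\sum_\alpha\lambda_\alpha f_\alpha\Big\|_\mu^2\ge c\,\tau^kH\sum_\alpha\lambda_\alpha^2\quad\text{for all real }(\lambda_\alpha), \tag{3.4}$$

*such that the following holds. Given $v_1,\dots,v_J\in V$, not necessarily distinct, and $0<\beta\le\eta$, there are models in $\mathcal P_\tau$, indexed by arrays of signs $\omega=(\omega_{j,\iota})_{j\le J,\,\iota\in I}$, with these properties.*

*(a) The pair $(X,T)$ has law $\mu$, the response is $\pm1$, and the regression function satisfies*

$$m_\omega=\frac\beta J\sum_{j,\iota}\omega_{j,\iota}f_{v_j,\iota},\qquad|m_\omega|\le\tfrac12.$$

*(b) If $\omega$ and $\omega'$ differ in one sign, the Kullback–Leibler divergence between the two laws of $(F(\xi,T),T,Y)$ is at most $C(\beta/J)^2\tau^kH$.*

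*(c) The state is $\xi=(\xi^\circ,Y)$, where $Y$ is a fair sign independent of $\xi^\circ$, and its law does not depend on $\omega$. Each value $F(\xi,t)$ depends on at most one sign, whose index is determined by $(\xi,t)$.*

**Proof.** *Step 1: wave packets.* Fix nonzero functions $\Psi\in C_c^\infty((0,1)^k)$ and $\chi\in C_c^\infty((0,1)^p)$ such that $0\le\chi\le1$ and $\psi=\partial_1^{p+1}\Psi$ satisfies $|\psi|\le1/2$. Let $A\ge1$ be a constant, chosen below.

Let $V$ be the set of vectors $v\in\mathbb R^p$ with

$$v_q\in(A\tau/h_q)\,\{0,1,\dots,\lceil h_q/\tau\rceil-1\},\qquad q=1,\dots,p.$$

Then $V\subset[0,A]^p$. Let $I$ be the set of pairs $(i,l)$ with $i\in\{0,\dots,\lfloor1/\tau\rfloor-1\}^k$ and $l\in\prod_q\{0,\dots,\lfloor1/h_q\rfloor-1\}$. The cardinalities are as stated.

Write $\chi_l(t)=\chi((t_q/h_q-l_q)_q)$, let $\mathbf e_1$ be the first basis vector of $\mathbb R^k$, and put

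$$\psi_{v,i,l}(u,t)=\psi\Big(\frac{u-\langle v,t\rangle\mathbf e_1}{\tau}-i\Big)\chi_l(t).$$

We claim that every $G=\sum_\alpha\lambda_\alpha\psi_\alpha$ satisfies, in $L_2(\mathbb R^k\times[0,1]^p)$,

$$\|G\|^2\ge c\,\tau^kH\sum\lambda_\alpha^2,\qquad\tau^2\|\nabla_uG\|^2\le C\tau^kH\sum\lambda_\alpha^2. \tag{3.5}$$

The diagonal entries of the Gram matrix equal $\tau^kH\|\psi\|^2\|\chi\|^2$. Two distinct packets have disjoint supports unless $v\ne v'$, $l=l'$, and $i,i'$ agree outside their first coordinate. In that case put $\zeta_q=(v_q-v'_q)h_q/\tau$, so that $\zeta\in A\mathbb Z^p\setminus\{0\}$. With $\Upsilon(b)=\int\Psi(w)\Psi(w+b\mathbf e_1)\,dw$, the inner product is

$$(-1)^{p+1}\tau^kH\int\Upsilon^{(2p+2)}\big(i_1-i_1'+\langle\zeta,l+t\rangle\big)\,\chi(t)^2\,dt.$$

Integrating by parts $2p+2$ times in the direction of $\zeta$ bounds its absolute value by $C\tau^kH|\zeta|^{-2p-2}$. Since $\Upsilon$ is supported in $[-1,1]$, it is nonzero for at most $C|\zeta|$ values of $i'_1$. The off-diagonal entries of a row thus have absolute sum at most

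$$C\tau^kH\sum_{\zeta\in A\mathbb Z^p\setminus\{0\}}|\zeta|^{-2p-1}\le C\tau^kH/A,$$

with $C$ independent of $A$. Fix $A$ so that this is at most half the diagonal entry. Gershgorin's theorem then gives the first inequality of (3.5). The same computation, applied to each first derivative of $\Psi$, gives the second.

*Step 2: the forward operators.* Let $P=pA+2$. Fix a smooth $P$-periodic function $\Lambda$ that is the identity on $[0,P-1]$ and has two critical points per period, with critical values outside $[-1,P]$.

For $|b|\le1$, the map $w\mapsto w+b\,\partial_1^p\Psi(w)\mathbf e_1$ is a diffeomorphism of $[0,1]^k$ with Jacobian $1+b\psi$. Its inverse $\Gamma(w,b)$ is smooth in $(w,b)$ and satisfies $\Gamma(w,0)=w$. It carries the uniform law to the density $1+b\psi$.

Let $\xi=(w,j,y)$ be uniform on $([0,P]\times[0,1]^{k-1})\times\{1,\dots,J\}\times\{\pm1\}$, and let $Y=y$. If $w$ lies in one of the cubes $\tau(i+[0,1)^k)$, with $i$ as in Step 1, put

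$$z(\xi,t)=\tau i+\tau\,\Gamma\Big(\frac w\tau-i,\ y\beta\sum_l\omega_{j,i,l}\chi_l(t)\Big).$$

Otherwise put $z(\xi,t)=w$. Define

$$F^0(\xi,t)=\big(\Lambda(z_1+\langle v_j,t\rangle),z_2,\dots,z_k,0,\dots,0\big)\in\mathbb R^d.$$

The $\chi_l$ have disjoint supports, which gives (c).

For $0\le\kappa\le r_q+1$, the chain rule gives

$$|\partial_{t_q}^\kappa(z-w)|\le C\tau\beta h_q^{-\kappa}\le Ch_q^{s_q-\kappa}.$$

An increment of $\partial_{t_q}^{r_q}z$ over a step $\delta$ in direction $q$ is therefore at most $Ch_q^{s_q-r_q}\min(1,\delta/h_q)\le C\delta^{s_q-r_q}$. Such bounds are preserved by adding $\langle v_j,t\rangle$ and composing with $\Lambda$. So $F^0$ satisfies (A1) with some constant $B_0\le C$.

We take $F=F^0/B_0$. It satisfies (A1), and it satisfies (A2) because its values lie in the unit ball of $\mathbb R^k$. Multiplying $X$ by $B_0$, we may compute with $F^0$ and the noise level $\tau'=B_0\tau$. The last $d-k$ coordinates are independent noise, and we omit them.

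*Step 3: the distributions.* Let $\rho$ be the density of $(\Lambda(w_1),w_2,\dots,w_k)$. By periodicity, adding $\langle v_j,t\rangle$ to $w_1$ does not change this law. All packets are supported, in the variable $u$, in $\Omega=[0,P-1]\times[0,1]^{k-1}$, where $\Lambda$ acts as the identity. Given $T=t$, the pair $(F^0(\xi,t),Y)$ therefore has density

$$\tfrac12\big(\rho(u)+yG_\omega(u,t)\big),\qquad G_\omega=\frac{\beta}{PJ}\sum_{j,\iota}\omega_{j,\iota}\psi_{v_j,\iota}.$$

On $\Omega$ we have $\rho\ge1/P$ and $|G_\omega|\le1/(2P)$. The $\chi^2$ divergence between the two laws in (b) is thus at most $2P\|G_\omega-G_{\omega'}\|^2$, which proves (b).

The density of $(X,T)$ is $D=\phi_{\tau'}*\rho$. It depends on none of $\omega$, $\beta$ and $(v_j)$. The regression function is $(\phi_{\tau'}*G_\omega)/D$, with convolution in $u$. This proves (a), with $f_\alpha=(\phi_{\tau'}*\psi_\alpha)/(PD)$.

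It remains to prove (3.4). The density $\rho$ is a product, its first factor is bounded on $[-1,P]$, and its other factors are at most 1. A one-dimensional centered Gaussian density is bounded outside $[-1,1]$ by an absolute constant. Hence $D\le C$ on $\Omega$.

For nonzero $G=\sum\lambda_\alpha\psi_\alpha$, Plancherel's formula, Jensen's inequality and (3.5) give

$$\langle\phi_{\tau'}*G,G\rangle\ge\|G\|^2\exp\Big(-\frac{\tau'^2\|\nabla_uG\|^2}{2\|G\|^2}\Big)\ge c\|G\|^2.$$

By the Cauchy–Schwarz inequality,

$$\iint\frac{(\phi_{\tau'}*G)^2}{D}\ge\frac{\langle\phi_{\tau'}*G,G\rangle^2}{\iint G^2D}\ge c\|G\|^2.$$

Together with (3.5), this is (3.4). □

### 3.2 Proof of Theorem 2.1

**Part (i).** Taking $\eta=1$ in (2.2) shows that $R\ge1/n$. The risk is at most 4, so we may assume that $n$ exceeds a large constant and that $R<1$. Then $M>1$, and hence $\tau\ge1/n$.

Let $\ell_1$ be the last level with $\eta_\ell^2>R$. Then $\ell_1\le C\log n$ and $\eta_{\ell_1}^2\le4R$. Let $\ell_0$ be the last level $\ell\le\ell_1$ with $1/N'(\eta_\ell)\le R$. If there is none, put $\ell_0=-1$ and $S'_{-1}=0$.

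For $\ell_0<\ell\le\ell_1$, the first and third terms of (2.2) exceed $R$ at $\eta=\eta_\ell$. The definition of $R$ then forces

$$\eta_\ell^2/N(\eta_\ell)\le R^2.$$

Apply Lemma 3.3(b) independently at these levels, with $\varepsilon^2=R$, and put

$$S=S'_{\ell_0}+\sum_{\ell_0<\ell\le\ell_1}S_\ell.$$

Each $S_\ell$ has length at most $CnR$. So $S$ has length at most $C(\log n)^{d+p}nR\le n^2$. Moreover, $S=Q+E_1+E_2$, where

$$E_1=Q_{\ell_1}-Q+\sum_{\ell_0<\ell\le\ell_1}(S_\ell-\mathbb ES_\ell),\qquad E_2=S'_{\ell_0}-Q_{\ell_0}.$$

Lemma 3.3 and independence give $\mathbb E\|E_1\|_*^2\le CR\log n$ and $\|E_2\|_1\le C/n$. Fix a realization of $S$ with $\|E_1\|_*^2\le CR\log n$.

We now turn $[S]$ into a quotient field. We have $\phi_\tau(x-u_j(t))=\phi_\tau(x)e^{\theta_j}$, where

$$\theta_j=\langle a_j(t),x\rangle+b_j(t),\qquad a_j=\frac{u_j}{\tau^2},\qquad b_j=-\frac{|u_j|^2}{2\tau^2}.$$

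On each box, $a_j$ and $b_j$ have degree at most $2r_*$ in each variable and coefficients bounded by $Cn^2$. Let $r=\max(2r_*,4)$. Round the coefficients of $a_j,b_j,c_j$ to $n^{-r}\mathbb Z$, and denote the results by $\tilde a_j,\tilde b_j,\tilde c_j$ and $\tilde\theta_j$. Then

$$g=\Big[\sum_j\tilde c_j\,\sigma(\tilde\theta_j-n^3)\Big]$$

is a quotient field with $|g|\le C(\log n)^{d+p}nR$. A common positive factor does not change a quotient, so $g=[\tilde S]$ with

$$\tilde S=\phi_\tau(x)\sum_j\tilde c_j\,e^{n^3}\sigma(\tilde\theta_j-n^3).$$

Since $|\tilde\theta_j-\theta_j|\le Cn^{-4}(1+|x|)$, we have

$$\int|e^{\tilde\theta_j}-e^{\theta_j}|\,\phi_\tau(x)\,dx=\int|e^{\tilde\theta_j-\theta_j}-1|\,\phi_\tau(x-u_j)\,dx\le Cn^{-4}.$$

We also have $|e^{n^3}\sigma(u-n^3)-e^u|\le e^{2u-n^3}$ for every real $u$, and

$$\int e^{2\tilde\theta_j-n^3}\phi_\tau(x)\,dx=\exp\big(2\tau^2|\tilde a_j|^2+2\tilde b_j-n^3\big)\le e^{Cn^2-n^3}.$$

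There are at most $n^2$ terms, and $|\tilde c_j-c_j|\le Cn^{-4}$. Hence $\|\tilde S-S\|_1\le C/n$. Lemma 3.2 gives $\|g-m\|_\mu^2\le CR\log n$, and Lemma 3.1 completes the proof of (i).

**Part (ii).** Suppose first that the values $F(\xi_i,T_i)$ are disclosed but the states are not. Fix $\eta$, and write $N=N(\eta)$ and $N'=N'(\eta)$. Apply Lemma 3.4 with distinct $v_1,\dots,v_J$, where

$$J=\min\big(\lceil\eta\sqrt N\rceil,|V|\big),\qquad\beta=\min\big(\eta,J/\sqrt N\big).$$

By property (b), changing one sign changes the law of the sample by at most $C(\beta/J)^2N\le C$ in Kullback–Leibler divergence. The independent noises $Z_i$ add nothing to this divergence.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if these divergences are at most $C$, then any estimate of $\omega$ has, for some $\omega$, an expected fraction of wrong signs of at least $e^{-C}/4$. Given $\hat m$, let $\hat\omega$ minimize $\|\hat m-m_{\omega'}\|_\mu$ over $\omega'$. Then $\|m_{\hat\omega}-m_\omega\|_\mu\le2\|\hat m-m_\omega\|_\mu$. With (3.4), we obtain

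$$\max_\omega\mathbb E\|\hat m-m_\omega\|_\mu^2\ge c\,\frac{\beta^2}{J^2}\,\tau^kH\,J|I|\ge c\min\Big(\frac{\eta^2}J,\frac JN\Big).$$

If $\eta\sqrt N\le1$, then $J=1$ and this minimum is $\eta^2$. Otherwise

$$\frac{\eta^2}J\ge\frac{\eta}{2\sqrt N},\qquad\frac JN\ge\min\Big(\frac\eta{\sqrt N},\frac1{N'}\Big).$$

Taking the supremum over $\eta$ gives the bound $cR$. The argument also covers randomized estimates.

To allow disclosure of the states, we relabel them at random. Draw independent copies $\xi^\circ_1,\dots,\xi^\circ_{n_1}$ of $\xi^\circ$. On $\{1,\dots,n_1\}\times\{\pm1\}$, with the uniform prior, use the operator

$$F'((a,y),t)=F((\xi_a^\circ,y),t).$$

Each realization is a model in $\mathcal P_\tau$. Its function $Q'$ satisfies $\mathbb E\|Q'-Q\|_1\to0$ as $n_1\to\infty$, by the law of large numbers and dominated convergence.

We may assume $|\hat m|\le1$. By the first claim of Lemma 3.2, the losses in the new and old models then differ by at most $16\|Q'-Q\|_1$. With probability tending to 1, the $n$ sampled labels are distinct. Given distinct labels, and averaging over the relabeling, the rest of the sample has exactly its former law. The labels thus act only as an independent randomization. The maximal risk is therefore at least $cR-o(1)$, uniformly in the estimate, and it suffices to take $n_1$ large. □

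### 3.3 Proof of Theorem 2.2

As in Donoho, Liu, and MacGibbon (1990), we use the fact that the average bias of a linear estimate depends only on second moments of the target.

Fix $\eta$ and apply Lemma 3.4 with $J=1$ and $\beta=\eta$. Draw $v_1$ uniformly from $V$, and draw independent fair signs $\omega$. By property (a), the design $(X_i,T_i)_{i\le n}$ is independent of $(v_1,\omega)$, and each response has conditional variance $1-m^2\ge3/4$.

Write $\mathcal Wf=\sum_iW_i\,f(X_i,T_i)$. By the bias–variance decomposition, the average risk is at least

$$\frac{\eta^2}{|V|}\,\mathbb E\sum_{\alpha\in V\times I}\|\mathcal Wf_\alpha-f_\alpha\|_\mu^2+\frac34\,\mathbb E\sum_{i=1}^n\|W_i\|_\mu^2. \tag{3.6}$$

We may assume that this is finite. Let $n_*=|V||I|$, and let $e_1,\dots,e_{n_*}$ be an orthonormal basis of the span of the $f_\alpha$. Put $\lambda_a=\mathbb E\langle\mathcal We_a,e_a\rangle_\mu$.

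By (3.4), the operator $\sum_\alpha f_\alpha\otimes f_\alpha$ is at least $c\tau^kH$ times the identity on this span. The first term of (3.6) is therefore at least

$$\frac{c\eta^2}{n_*}\sum_a\mathbb E\|\mathcal We_a-e_a\|_\mu^2\ge\frac{c\eta^2}{n_*}\sum_a(1-\lambda_a)^2.$$

On the other hand, $\lambda_a=\mathbb E\sum_ie_a(X_i,T_i)\langle W_i,e_a\rangle_\mu$. The Cauchy–Schwarz inequality gives $\lambda_a^2\le n\,\mathbb E\sum_i\langle W_i,e_a\rangle_\mu^2$. By Bessel's inequality, the second term of (3.6) is at least $\frac3{4n}\sum_a\lambda_a^2$.

For each $a$, one of $|\lambda_a|$ and $|1-\lambda_a|$ is at least $1/2$. So (3.6) is at least $c\min(\eta^2,n_*/n)$, and $n_*/n\ge c/N'(\eta)$. This proves the first assertion. For the second, take $\eta=1$ and note that $N'(1)=n\tau^{k+p}$ when all $s_q\ge1$. □

### 3.4 Proof of Theorem 2.3

For the upper bound, let $0<\varepsilon<1$, and let $\ell_1$ be the last level with $\eta_\ell\ge\varepsilon$. Put

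$$w_\ell=\eta_\ell^{1-\gamma/2},\qquad W=\sum_{\ell=0}^{\ell_1}w_\ell.$$

Apply Lemma 3.3(b) independently at the levels $0,\dots,\ell_1$, with $\varepsilon^2w_\ell/W$ in place of $\varepsilon^2$. Let $\hat m=[\sum_\ell S_\ell]$. Lemmas 3.2 and 3.3 give $\mathbb E\|\hat m-m\|_\mu^2\le C\varepsilon^2$.

The number of evaluations is at most $CnW^2/(M\varepsilon^2)$. The sum $W$ is at most $C$ if $\gamma<2$, at most $C\log(2/\varepsilon)$ if $\gamma=2$, and at most $C\varepsilon^{1-\gamma/2}$ if $\gamma>2$. So $n$ evaluations suffice when $\varepsilon^2$ is a large constant times $R_0$, or times $R_0(\log n)^2$ if $\gamma=2$. If this choice gives $\varepsilon\ge1$, take $\hat m=0$.

For the lower bound, apply Lemma 3.4 with $\beta=\eta$, $J=\lceil2n/|I|\rceil$ and $v_1=\dots=v_J$. Draw independent fair signs $\omega$. By property (c), each evaluation involves at most one sign, and we may disclose that sign.

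After $n$ evaluations, at least $J|I|/2$ signs remain undisclosed. Given everything the procedure has seen, they are independent and fair. The average risk is at least the expected conditional variance of $m_\omega$ in $L_2(\mu)$. Since $\|f_\alpha\|_\mu^2\ge c\tau^kH$ by (3.4), it is at least

$$c\,\frac{\eta^2}{J^2}\cdot\frac{J|I|}2\cdot\tau^kH\ \ge\ \frac{c\eta^2}J\ \ge\ c\,\eta^2\min\Big(1,\frac1{M\eta^\gamma}\Big).$$

Take $\eta=1$ if $\gamma\le2$ or $M\le1$, and $\eta=M^{-1/\gamma}$ otherwise. In each case the last expression equals $cR_0$. □
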